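# Two Legs and a Tangent: Direct Proofs for One-Edge Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping each noisy value of a nonexpansive map around the preceding reply keeps Halpern iteration stable. Anonymous (2026) proved that this one-edge repair gives residual $4D/(k+2)+M$ in the maximum norm, and that no other finite-dimensional norm admits lossless repair. We reprove both statements at full strength and from first principles. The error bound holds because repair is nonexpansive and fixes exact data. The rate follows from two vectors that make up both the current gap and the next step. For the characterization, we differentiate the error guarantee at $2d$ points of the unit sphere and read off the isometry with $\ell_\infty^d$. This removes both the reduction to ball intersections and Nachbin's theorem.

## 1 Introduction

Halpern iteration reduces the residual of a nonexpansive map at rate $O(1/k)$ when the map is evaluated exactly (Halpern, 1967; Sabach & Shtern, 2017). With inexact values, errors can accumulate. Anonymous (2026), henceforth *the source*, prevents this by forcing consecutive replies to be no farther apart than their queries.

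The source's main theorem bounds the resulting residual by $4D/(k+2)+M$, where $D$ is the diameter of the domain and $M$ the largest estimation error (its Theorem 2, resting on its Lemma 1). Its converse shows that such lossless repair is possible only in the maximum norm (its Theorem 7). The converse has by far the longer proof and depends on a classification theorem of Nachbin (1950).

We prove all three statements without using any cited result. The statements and the algorithm belong to the source. Our contributions concern the arguments:

- **Error preservation by comparison.** We compare the noisy update with the same update applied to exact values. One Lipschitz inequality replaces the analysis of error bands and clipping endpoints.
- **The rate from two legs.** The query/reply gap is controlled by a sum of two vectors, and the next step is a combination of the same two. One common bound on their lengths reproduces itself. There is no scalar recurrence to solve and no iterate beyond the horizon.
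- **The characterization by differentiation.** A two-query test at small scale shows directly that the unit ball is a parallelepiped. It needs no ball-intersection property, Hahn–Banach functional or classification theorem.

## 2 Related Work

**Halpern residual bounds.** The standard analysis derives a scalar recurrence for the increments and then bounds its solution. Sabach & Shtern (2017, Lemma 3) do this with a sequence lemma; see also Cheval & Leuştean (2024). The source solves its recurrence in closed form. Chen (2026) tracks a regularized residual and applies a sequence lemma, while Bravo et al. (2026, Proposition 1) give tight recursive bounds for general weights. Our identity (6) is the usual difference of consecutive Halpern steps with denominators cleared, and the bound we propagate is of Sabach–Shtern type. The saving comes from writing the step and the gap in the same two vectors.

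**Clipping recursions.** Clipping is jointly nonexpansive in the clipped value and the center of the interval. This is the classical reason why the play operator of hysteresis is Lipschitz in the supremum norm (Brokate & Sprekels, 1996; Ghomrasni & Łochowski, 2013). That operator clips the state around the input, whereas one-edge repair clips the input around the state. We borrow the inequality and apply it with the roles exchanged.

**Characterizations of the maximum norm.** The source converts two-query repair into an operation that adds one ball to a family with a common point. It iterates this operation, passes to infinite families by compactness, and invokes Nachbin (1950). We keep its two-query test, its forced first reply and a simplified form of its hidden maps, and we replace everything after them.

Kobos (2026) recently gave an elementary proof that norm-one projections characterize $\ell_\infty^d$, by constructing a $(d+1)$-dimensional superspace. Substituting it for Nachbin's theorem would leave the source's reduction in place and add a passage from balls to projections. We share with that proof the idea of determining a vector through a basis of extremal functionals. Extracting linear information from distances at smooth points goes back at least to Figiel (1968). Our Lemma 4 is standard, and its proof is a dual form of the farthest-point argument for Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6; compare Kobos, 2026, Lemma 3.1).

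## 3 Direct arguments: statements and mechanisms

**Setting.** In Sections 3.1–3.2, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$. The domain $C$ is nonempty, has diameter $D<\infty$, and need not be convex. We are given a nonexpansive map $R:\mathbb R^d\to C$ that is the identity on $C$. The unknown map $T:C\to C$ is nonexpansive. Queries $x_j\in C$ and estimates $v_j\in\mathbb R^d$, $0\le j\le k$, may be chosen adaptively, since each argument concerns one realized sequence. Put

$$M=\max_{0\le j\le k}\|v_j-T(x_j)\|.$$

### 3.1 Error preservation by comparison

With coordinatewise maximum and minimum, let $Q_{a,r}(v)=\max\{a-r\mathbf 1,\min\{v,a+r\mathbf 1\}\}$. The source's replies are

$$y_0=R(v_0),\qquad y_j=R\big(Q_{y_{j-1},r_j}(v_j)\big),\qquad r_j=\|x_j-x_{j-1}\|. \tag{1}$$

**Lemma 1** (Error preservation; Lemma 1 of the source). *For arbitrary queries and estimates, the replies (1) lie in $C$ and obey*

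$$\|y_j-y_{j-1}\|\le\|x_j-x_{j-1}\|\qquad(j\ge1), \tag{2}$$

$$\max_{i\le j}\|y_i-T(x_i)\|\le\max_{i\le j}\|v_i-T(x_i)\|\qquad(j\ge0). \tag{3}$$

If the previous reply and the new estimate were both exact, the update would return $T(x_j)$. Perturbing these two inputs moves the output by at most the larger perturbation (Appendix A).

### 3.2 Halpern stability from two legs

Starting from any $x_0\in C$, choose the queries by

$$x_j=R(w_j),\qquad w_j=\frac{2x_0+j\,y_{j-1}}{j+2},\qquad 1\le j\le k. \tag{4}$$

This is the source's update (2), with the index shifted by one. It uses $k+1$ estimates.

**Theorem 2** (Main theorem; Theorem 2 of the source). *Every run of (1) and (4) with $k\ge1$ satisfies*

$$\|x_k-y_k\|\le\frac{4D}{k+2},\qquad \|x_k-T(x_k)\|\le\frac{4D}{k+2}+M.$$

*Suppose one evaluation of $R$ takes $c_R$ operations and $s_R$ auxiliary space. Apart from the estimator and the description of $R$, the run needs $O(d+s_R)$ state and $O(k(d+c_R))$ work.*

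The path $w_j\to y_{j-1}\to y_j$ has two legs, and we show that each has length at most $2D/(j+2)$. For the first leg, this is immediate from (4). For the second, it propagates because $(j+3)(w_{j+1}-w_j)$ is one copy of the first leg plus $j+1$ copies of the second (Appendix A).

### 3.3 Lossless repair determines the norm

Now let $C$ be a closed ball in a real normed space $X$. A *causal rule* computes $y_j\in C$ from $C$, the queries and estimates up to stage $j$, and its earlier replies. It sees neither $T$ nor an error bound. A *randomized* rule is a measurable function of these data and of a seed whose law does not depend on $T$.

**Theorem 3** (Characterization; Theorem 7 of the source). *If $X$ has finite dimension $d\ge1$, the following are equivalent.*

1. *$X$ is linearly isometric to $\ell_\infty^d$.*
2. *Every closed ball has a deterministic causal rule satisfying (2)–(3) for all nonexpansive self-maps and all finite query/estimate sequences.*
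3. *The closed unit ball has a possibly randomized causal rule with the following property. For every nonexpansive self-map and all $x_0,v_0,v_1$, with $x_1=(2x_0+y_0)/3$, inequality (2) holds almost surely at $j=1$, and (3) holds at $j=0,1$ after taking the expectation of each side.*

*Under condition 1, the one-edge rule serves in condition 2.*

Choose $d$ independent pairs of parallel tangent hyperplanes at smooth points of the unit sphere. They bound a parallelepiped containing the ball. For a point $v$ of this parallelepiped, we offer the estimate $rv$ while (2) confines the reply to norm at most $r$. As $r\downarrow0$, inequality (3) forces the mean reply to be $rv+o(r)$. Hence $\|v\|\le1$, and the ball fills the parallelepiped (Appendix B).

## 4 Discussion and Conclusion

The two simplifications differ in size. The original proof of Theorem 2 was already short. Ours keeps the classical plan of bounding successive increments, and it removes the endpoint analysis, the closed-form solution of a recurrence and the auxiliary point $x_{k+1}$. For Theorem 3 the route changes, and its one substantial outside ingredient disappears. The finite-dimensional form of Nachbin's theorem in fact follows from the same calculation (Appendix B.3).

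## References

Anonymous. One edge is enough: Error-preserving repair for stochastic fixed-point iteration. Submission to ICLR 2027, 2026.

Mario Bravo, Roberto Cominetti, and Jongmin Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.

Martin Brokate and Jürgen Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

Zihao Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

Horaţiu Cheval and Laurenţiu Leuştean. Linear rates of asymptotic regularity for Halpern-type iterations. *Mathematics of Computation*, 2024. arXiv:2303.05406.

Tadeusz Figiel. On nonlinear isometric embeddings of normed linear spaces. *Bulletin de l'Académie Polonaise des Sciences*, 16:185–188, 1968.

R. Ghomrasni and R. Łochowski. The play operator, the truncated variation and the generalisation of the Jordan decomposition. arXiv:1311.6405, 2013.

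Benjamin Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73(6):957–961, 1967.

Tomasz Kobos. A simple proof of the characterization of $\ell_\infty^n$ by norm-one projections and a stability estimate. arXiv:2611.19902, 2026.

Leopoldo Nachbin. A theorem of the Hahn–Banach type for linear transformations. *Transactions of the American Mathematical Society*, 68(1):28–46, 1950.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Shoham Sabach and Shimrit Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2):640–660, 2017.

**Guide to the appendix.** Appendix A contains the whole proof of the main theorem. Appendix B proves the characterization.

## A Error preservation and the residual bound

*Proof of Lemma 1.* The clipped point is within $r_j$ of $y_{j-1}$. Since $R$ is nonexpansive, maps into $C$ and fixes $y_{j-1}$, we get $y_j\in C$ and (2).

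A maximum or minimum of real numbers changes by no more than the largest change in its arguments. Hence

$$\|Q_{a,r}(v)-Q_{a',r}(v')\|\le\max\{\|a-a'\|,\|v-v'\|\}. \tag{5}$$

For $a'=T(x_{j-1})$ and $v'=T(x_j)$ we have $\|v'-a'\|\le r_j$, so $R(Q_{a',r_j}(v'))=T(x_j)$. Comparing with (1) gives

$$\|y_j-T(x_j)\|\le\max\{\|y_{j-1}-T(x_{j-1})\|,\ \|v_j-T(x_j)\|\}.$$

Together with $\|y_0-T(x_0)\|\le\|v_0-T(x_0)\|$, this proves (3). □

*Proof of Theorem 2.* Set $y_{-1}=y_0$ and $w_0=x_0$, so that (4) also holds at $j=0$. We claim that both legs

$$g_j=y_{j-1}-w_j=\frac{2(y_{j-1}-x_0)}{j+2},\qquad h_j=y_j-y_{j-1}$$

have norm at most $2D/(j+2)$. This is clear for every $g_j$ and for $h_0=0$. For $j<k$, (4) gives $(j+3)w_{j+1}-(j+2)w_j=(j+1)y_j-jy_{j-1}$, that is,

$$(j+3)(w_{j+1}-w_j)=g_j+(j+1)h_j. \tag{6}$$

If the claim holds at $j$, the right side is a sum of $j+2$ vectors of norm at most $2D/(j+2)$, so its norm is at most $2D$. By (2) and nonexpansiveness of $R$,

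$$\|h_{j+1}\|\le\|x_{j+1}-x_j\|\le\|w_{j+1}-w_j\|\le\frac{2D}{j+3}.$$

This proves the claim. Since $R$ fixes $y_k$,

$$\|x_k-y_k\|\le\|w_k-y_k\|=\|g_k+h_k\|\le\frac{4D}{k+2}.$$

Adding $\|y_k-T(x_k)\|\le M$ from (3) bounds the residual. For the costs, a stage holds $O(1)$ vectors and performs $O(d)$ operations and at most two calls to $R$. □

## B Geometry from tangent hyperplanes

### B.1 A basis of derivatives

**Lemma 4** (Standard). *A real normed space $X$ of finite dimension $d$ has unit vectors $u_1,\dots,u_d$ at which the norm is differentiable, with derivatives $f_1,\dots,f_d$ forming a basis of $X^*$.*

*Proof.* It suffices to find, for each $z\ne0$, such a derivative $f$ with $f(z)\ne0$, because the derivatives then span $X^*$. Choose a linear complement $H$ of $\mathbb Rz$ and a Euclidean norm $|\cdot|$ with $z\perp H$, $|z|<\|z\|$, and $|\cdot|\ge\|\cdot\|$ on $H$.

Let $u$ minimize $|\cdot|$ on the sphere $\{\|x\|=1\}$. Then $|u|<1$, so $u\notin H$ and $\langle u,z\rangle\ne0$. Rescale the inner product so that $|u|=1$. Now $\|\cdot\|\le|\cdot|$ everywhere, and

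$$2-|u-x|\le2-\|u-x\|\le\|u+x\|\le|u+x|.$$

Both ends equal $1+\langle u,x\rangle+O(|x|^2)$, so the norm has derivative $f=\langle u,\cdot\rangle$ at $u$. □

### B.2 Proof of the characterization

*Proof of Theorem 3.* A ball of $\ell_\infty^d$ with center $c$ and radius $\rho$ has the retraction $Q_{c,\rho}$, which is nonexpansive by (5). Lemma 1, transported through the isometry, gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

Assume condition 3. Let $C$ be the unit ball and take $u_i,f_i$ from Lemma 4. The norm is even, homogeneous and 1-Lipschitz. So for each of the $2d$ pairs $(u,f)=\pm(u_i,f_i)$, the functional $f$ is the derivative at $u$, and $f(u)=1$ and $f\le\|\cdot\|$. In particular $\max_i|f_i(v)|\le\|v\|$ for all $v$. It remains to fix $v$ with $\max_i|f_i(v)|\le1$ and prove $\|v\|\le1$. By homogeneity, $(f_1,\dots,f_d)$ is then the required isometry.

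Fix a unit vector $e$. For $r>0$ small enough that $3re$ and $rv$ lie in $C$, give the rule

$$x_0=3re,\qquad v_0=0,\qquad v_1=rv.$$

The resulting replies do not depend on $T$. Applying (3) at $j=0$ to $T\equiv0$ forces $y_0=0$ almost surely. Thus $x_1=2re$, and (2) gives $\|y_1\|\le r$ almost surely. The vector $q_r=\mathbb E[y_1]/r$ therefore has norm at most 1.

For each pair $(u,f)$, consider

$$T_u(x)=\big(1-\|x-2re\|\big)\,u.$$

This map is nonexpansive, and it sends $C$ into $C$ because distances in $C$ are at most 2. Its values at $x_0$ and $x_1$ are $(1-r)u$ and $u$. The two estimation errors are thus $1-r$ and $\|u-rv\|$. Their maximum is the second, since $\|u-rv\|\ge f(u-rv)\ge1-r$. Applying (3) at $j=1$ gives

$$1-rf(q_r)=\mathbb E f(u-y_1)\le\mathbb E\|u-y_1\|\le\|u-rv\|=1-rf(v)+o(r). \tag{7}$$

Hence $f(q_r)\ge f(v)-o(1)$ as $r\downarrow0$. Using both signs, $f_i(q_r)\to f_i(v)$ for every $i$. The $f_i$ form a basis, so $q_r\to v$, and $\|v\|\le1$. □

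### B.3 Nachbin's theorem as a by-product

The following observation is not used above. Suppose that every finite family of pairwise intersecting closed balls in $X$ has a common point. Take $v$ as in Appendix B.2 and $0<r<1$. Consider $\overline B(0,r)$ and the $2d$ balls $\overline B(u,\|u-rv\|)$ with $u=\pm u_i$. The latter all contain $rv$, and each meets the first at $ru$. Any common point can replace $y_1$ in (7). Again $\|v\|\le1$, so $X$ is linearly isometric to $\ell_\infty^d$.
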